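# Near-Optimal Matrix Completion for Index Coding with Random Caches Is as Hard as Coloring a Random Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study scalar linear index coding for $n$ users, each of which caches each other user's packet with a fixed probability $p$. Such codes are the exact low-rank completions of a partially known matrix, and matrix completion has been proposed as a replacement for clique covering. We prove that near the optimum the two approaches are computationally equivalent. Over any field and for small fixed $\eta>0$, with high probability every exact completion within a factor $1+\eta$ of the minimum rank can be rounded to a clique cover within a factor $1+O(\sqrt\eta)$ of that rank. The rounding is randomized and uses polynomially many field operations. From a completion within any fixed factor below $3-\sqrt3\approx1.27$, it obtains a cover that beats the greedy algorithm by a constant factor. A polynomial-time completion method with this guarantee, over the rationals or a fixed finite field, would therefore solve Karp's problem of finding large cliques in a dense random graph.**

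***Index Terms*—Average-case complexity, clique cover, index coding, matrix completion, minrank, random caching.**

## I. Introduction

A server holds $n$ packets and broadcasts to $n$ users. User $i$ wants packet $i$ and has some of the other packets in its cache. The instance is described by a directed graph $G$ on $[n]$, with an arc $(i,j)$ when user $i$ has packet $j$. Index coding [2] asks for the shortest broadcast that serves everyone.

A *clique* is a set of users who all hold each other's packets. The sum of its packets serves the whole clique, so every partition into cliques gives a code. Linear algebra can do better. If each of three users caches only the packet of the next user around a triangle, there is no clique of size two, yet the sums of packets $1,2$ and of packets $2,3$ serve all three.

For $S\subseteq[n]$ and a field $\mathbb F$, a matrix $\mathbf M\in\mathbb F^{S\times S}$ *fits* $G$ if its diagonal entries are nonzero and its other nonzero entries lie on arcs. When $S=[n]$, we call it a *completion*. The shortest scalar linear code has length equal to the minimum rank of a completion [3], called the minrank.

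We consider two models with fixed $p\in(0,1)$. In the *independent model*, arcs appear independently with probability $p$, and we put $q=p^2$. In the *symmetric model*, pairs of opposite arcs appear independently with probability $p$, and we put $q=p$. In both, the pairs joined in both directions form a random graph $G^*\sim G(n,q)$. Let
$$K=\frac{2\log n}{\log(1/q)}. \tag{1}$$
With high probability (w.h.p.), the largest clique has about $K$ users and the best clique cover has about $n/K$ cliques [5]. The greedy algorithm achieves $K/2$ and $2n/K$ [6]. Karp asked in 1976 whether a polynomial-time algorithm can find cliques larger than the greedy ones by a constant factor [7]. No such algorithm is known; see [8].

Huang and El Rouayheb [4] computed completions by alternating projections and observed savings over greedy coloring on random instances. They asked when such methods can be guaranteed to find optimal codes. Asadi, Aziznejad, Amerimehr and Amini [1] gave a faster variant, aimed at larger numbers of users, and tested it in the independent model. This raises a natural question. *Can a fast matrix completion method approach the optimum on random caches, and so avoid the difficulty of finding large cliques?*

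Earlier work does not decide this. The NP-hardness of minrank [11] concerns worst-case graphs. On such graphs the minrank can be polynomially smaller than the clique cover number (see [13]), so no good rounding exists in general. The rounding of Hardt, Meka, Raghavendra and Weitz [12] requires bounded entries and loses a factor exponential in the rank. For random graphs, Golovnev, Regev and Weinstein [9] and Alon, Balla, Gishboliner, Mond and Mousset [10] proved that the minrank is $\Theta(n/\log n)$. Their results do not describe what a short code looks like.

We give an algorithm that extracts a good clique cover from *every* nearly optimal completion of a typical instance, however that completion was found. We deduce that approximating the minimum rank within a fixed factor below $3-\sqrt3$, by an exact completion, is at least as hard as Karp's problem. As a by-product, the proof gives the value $(1+o(1))n/K$ for the minrank, which was asked about in [10].

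Section II describes the algorithm, Section III states its guarantees, and Section IV derives the hardness results. Section V concludes. The main proofs are in the Appendix.

## II. Algorithm

Logarithms are natural. All $O(\cdot)$ and $o(\cdot)$ terms depend only on $n$ and the fixed constants, and not on the field or the matrix. A *sample of rate $y$* contains each element independently with probability $y$.

### A. The greedy clique cover

We use the following standard fact for the users left over by the rounding.

**Lemma 1.** *W.h.p., every set of $t$ users can be partitioned in polynomial time into at most $(2t+o(n))/K$ cliques.*

*Proof.* By Hoeffding's inequality and a union bound, w.h.p. every set of at least $\log^2n$ vertices has edge density at least $q-o(1)$ in $G^*$. Start from any set of at least $n/\log^2n$ vertices, and repeatedly take a vertex of maximum degree and pass to its neighborhood. This finds a clique of size $(1-o(1))K/2$. Remove such cliques until fewer than $n/\log^2n$ users remain, and make those singletons. □

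### B. The proposed rounding

Fix $\sigma\in(0,2)$ and put
$$k=\lfloor K/\sigma\rfloor,\qquad \beta=(\log n)^{-1/4},\qquad \theta=(\log n)^{-3}.$$
The algorithm maintains a fitting matrix $\mathbf M$ on a set $S$. We write $m=|S|$, $r$ for the rank, $N_i$ for the support of row $i$, and $s=\sum_i|N_i|$. The *surplus* is $m-kr$.

Factor $M_{ij}=u_i(v_j)$, with vectors $v_j\in\mathbb F^r$ and linear functionals $u_i$. For $A\subseteq S$, let $V_A$ be the span of $\{v_j:j\in A\}$, and let $\operatorname{cl}A=\{j\in S:v_j\in V_A\}$. If columns $i$ and $j$ are proportional, then $M_{ij}$ and $M_{ji}$ are nonzero. Hence *every class of proportional columns is a clique*. Two operations will expose large classes.

*Packing.* Call $\mathbf M$ *packed* if its columns contain $k$ disjoint bases and its rows do too. By Edmonds' base packing theorem [14, Ch. 42], the columns contain $k$ disjoint bases unless some $A\subseteq S$ satisfies
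$$|S\setminus A|<k(r-\dim V_A),$$
and the bases or such a set can be found in polynomial time. The same holds for the rows. A packing step replaces $\mathbf M$ by $\mathbf M[A,A]$. This shrinks $S$ and increases the surplus.

*Trimming.* Draw a sample $Y\subseteq S$ of rate $\beta^2$ and let $F=\operatorname{cl}Y$. For $i\in F$, put $t_i=\dim V_F-\dim V_{F\setminus N_i}$. The functional $u_i$ shows that $v_i\notin V_{F\setminus N_i}$. We can therefore choose $t_i-1$ columns in $N_i\cap F$ which, together with $V_{F\setminus N_i}$, span a hyperplane of $V_F$ avoiding $v_i$. Let $u_i'$ be a functional on $V_F$ with this kernel.

A trimming step replaces $\mathbf M$ by $(u_i'(v_j))_{i,j\in F}$. The new matrix fits $G$ and has rank at most $r$. The number of nonzero entries falls by at least
$$\Delta(Y)=\#\{\text{nonzero entries of }\mathbf M\text{ outside }F\times F\}+\sum_{i\in F}(t_i-1). \tag{2}$$
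The step is *productive* if $\Delta(Y)\ge\theta s/2$ and $|S\setminus F|\le\theta^2n$. We can also trim $\mathbf M^T$ and transpose back.

Call $\mathbf M$ *stable* if it is packed and $\mathbb E\Delta(Y)\le\theta s$ holds for both $\mathbf M$ and $\mathbf M^T$.

**Algorithm 1** Pack-and-Trim

```
input  : G, a completion M, the parameter σ
output : a partition of the users into cliques

repeat
    apply packing steps until M is packed
    draw n independent trimming steps for M and n for its transpose
    if one of them is productive, apply it
until none of them is productive
keep the rank(M) largest classes of proportional columns of M
cover all remaining users by Lemma 1
```

**Lemma 2.** *Fix $\delta>0$, and start the loop from any fitting matrix with surplus at least $\delta n$. It stops after polynomially many operations and lowers the surplus by at most $o(n)$. With probability $1-o(1)$, the final matrix is stable.*

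*Proof.* Since $s\le n^2$, there are $O(\theta^{-1}\log n)$ productive steps. Each lowers the surplus by at most $\theta^2n$. This proves the first assertion.

Let $\mathbf M$ be packed. For a sample $Y$ of rate $y$, put $f(y)=\mathbb E(r-\dim V_Y)$ and $g(y)=\mathbb E|S\setminus\operatorname{cl}Y|$. Adding an element outside $\operatorname{cl}Y$ raises the dimension, so $-f'\ge g$. Each of the $k$ disjoint bases has at least $r-\dim V_Y$ elements outside $\operatorname{cl}Y$, so $g\ge kf$. Since $g$ is nonincreasing,
$$\tfrac y2\,g(y)\le f(y/2)\le ne^{-ky/2}.$$
At $y=\beta^2$, Markov's inequality gives $\Pr(|S\setminus F|>\theta^2n)=o(\theta)$.

If $\mathbb E\Delta>\theta s$, then $\Pr(\Delta\ge\theta s/2)\ge\theta/2$, because $\Delta\le s$. A step is then productive with probability at least $\theta/4$. Each round therefore stops at an unstable matrix with probability at most $e^{-n\theta/4}$. □

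## III. Analysis of the Algorithm

We make the following assumptions.

- **H1:** $p\in(0,1)$ is fixed, and $G$ follows the independent or the symmetric model.
- **H2:** The field may depend on $n$, but not on $G$. Field operations and zero tests have unit cost.
- **H3:** The constants $\rho,\sigma$ satisfy $1\le\rho<\sigma<3-\sqrt3$.

**Theorem 1.** *Assume H1–H3 and fix $\varepsilon>0$. W.h.p., $G$ has the following property. From every completion of rank at most $\rho n/K$, Algorithm 1 produces, with probability $1-o(1)$, a partition into at most*
$$\left(2-\frac{\sigma-\rho}{\sigma-1}\cdot\frac{\sigma^2-6\sigma+6}{2-\sigma}+\varepsilon\right)\frac nK \tag{3}$$
*cliques, one of which has size at least*
$$\left(\frac{3-2\sigma}{\sigma(2-\sigma)}-\varepsilon\right)K. \tag{4}$$
*Moreover, w.h.p. no completion has rank below $(1-\varepsilon)n/K$.*

Under H3 we have $\sigma^2-6\sigma+6>0$. For small $\varepsilon$, both (3) and (4) therefore beat the greedy values by constant factors. Theorem 1 follows from a structure theorem.

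**Theorem 2.** *Assume H1 and H2, and fix $\delta>0$ and $\sigma\in(0,2)$. W.h.p. the following holds for the stable matrices that fit $G$ and have $m\ge\delta n$. If $\sigma<1$, there are none. If $\sigma\ge1$, each of them satisfies*
$$s\le(1+o(1))\frac{Km}{2-\sigma},$$
*and its $r$ largest classes of proportional columns together contain at least $\left(\frac{3-2\sigma}{2-\sigma}-o(1)\right)m$ columns.*

The proof rests on compression. A set of $s$ arcs of $G$ cannot have a description much shorter than $(s/K)\log n$. The main step shows that, for a stable matrix, a rough description of the columns gives the support at negligible further cost, and so does a rough description of the rows. If the rows break into light pieces, those pieces give a sparse basis in which the columns are cheap to describe. If they do not, the rows themselves are cheap. Since neither description can be too short, most columns have a single nonzero coordinate in that basis when $\sigma$ is near 1.

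Several ingredients come from earlier work. Passing to a principal submatrix with sparse bases is from [9]. Counting zero patterns by the method of [15] is from [10]. The estimate in Lemma 2 is in the style of Karger's matroid sampling [16], and Lemma 4 is a sampling lemma of Clarkson's type [17]. Describing a set by hiding it in a random sample is familiar from the sunflower bounds of [18]. The final double count resembles one of Fajtlowicz [19].

## IV. Hardness Results

**Corollary 1.** *Assume H1 and H2, and fix $0<\eta<1/4$. W.h.p., every completion of rank at most $(1+\eta)n/K$ can be rounded in randomized polynomial time to a cover by at most $(1+4\sqrt\eta)n/K$ cliques.*

*Proof.* Take $\rho=1+\eta$ and $\sigma=1+\sqrt\eta/2$. Both fractions inside the bracket of (3) are at least $1-2\sqrt\eta$. Take $\varepsilon=4\eta$. □

The next result uses ordinary bit complexity.

**Corollary 2.** *Assume H1 with $p$ algebraic, and consider exact completions over $\mathbb Q$ or over a fixed finite field. Algorithms may be randomized.*

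1. *Suppose that, for some fixed $\rho<3-\sqrt3$, a polynomial-time algorithm finds w.h.p. a completion of rank at most $\rho n/K$. Then, for some $\delta>0$, a polynomial-time algorithm finds w.h.p. in $G(n,q)$ a clique of size at least $(1+\delta)\log_{1/q}n$ and a cover by at most $(1-\delta)n/\log_{1/q}n$ cliques.*
2. *The following are equivalent: (a) for every fixed $\eta>0$, a completion of rank at most $(1+\eta)n/K$ can be found w.h.p. in polynomial time; (b) for every fixed $\eta>0$, a proper coloring of $G(n,1-q)$ with at most $(1+\eta)n/K$ colors can be found w.h.p. in polynomial time.*

*Proof.* Given $G^*\sim G(n,q)$, sample $G$ from its conditional distribution, one pair at a time and with negligible total error. Run the completion algorithm. Over a finite field, apply Theorem 1 or Corollary 1.

Over $\mathbb Q$, clear denominators. Then reduce modulo a prime chosen uniformly from the first $n^C$ primes, independently of $G$. For a large constant $C$, w.h.p. this prime divides no diagonal entry. The reduced matrix is a completion of no larger rank, and the rounding now has polynomial bit complexity.

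Finally, a clique cover is a coloring of the complement. It gives a completion with one all-ones block per clique. □

Karp's original case $q=1/2$ corresponds to $p=1/2$ in the symmetric model and $p=1/\sqrt2$ in the independent model.

## V. Conclusion

For random caches of fixed density, a nearly optimal scalar linear code reveals a nearly optimal clique cover. Exact matrix completion therefore offers no polynomial-time route to the optimum that graph coloring lacks.

The results leave open the approximation factors between $3-\sqrt3$ and the greedy factor $2$, as well as vector and nonlinear codes. They apply to the methods of [1], [4] only when the numerical output is converted to an exact completion. A small residual alone is not enough: the rank-one matrix $(t^{i-j})$ meets the constraints of an upper triangular pattern arbitrarily well as $t\to0$, while every exact completion of that pattern has rank $n$.

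## Appendix

In Parts A–E, $\mathbf M$ is stable and $m\ge\delta n$. We replace $\mathbb F$ by its algebraic closure, which changes no rank. Every row has a nonzero entry in each of the $k$ disjoint column bases. Thus $s\ge km$, and $n=O(s/\log n)$. Let $d_j$ be the number of nonzero entries in column $j$.

### A. Guessing the support

A *guesser* is a randomized procedure that knows $n$, $k$ and $\mathbb F$, but sees neither $G$ nor $\mathbf M$. It may request field elements, called *hints*. For each fixed outcome of its coins, it must be a decision tree of depth at most $n^{c_0}$, whose nodes test whether a polynomial of degree at most $n^{c_0}$ in the hints vanishes.

Our guessers perform a bounded number of rounds of linear algebra. Each round treats polynomially many matrices of polynomial size, built from earlier rounds. By Cramer's rule, they meet the requirement with an absolute constant $c_0$.

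Suppose that, with probability at least $\pi$ over the coins, some choice of at most $\nu$ hints makes the guesser achieve a goal. We say that it does so at *cost*
$$\log(1/\pi)+(2c_0+2)\nu\log n.$$
The hints may depend on the coins. Costs of successive stages add.

An *$s$-witness* is a set of ordered pairs of distinct users containing at least $(1-\sqrt\beta)s$ arcs and at most $\sqrt\beta s$ non-arcs.

**Lemma 3.** *Fix a guesser. W.h.p., for all integers $s\ge n$, the cost of outputting an $s$-witness is at least $(s/K)\log n-o(s)$.*

*Proof.* Fix the coins and $\nu$, and cut off runs that request more than $\nu$ hints. We count reachable leaves as in [15]. For each one, choose a hint vector reaching it, and form the product of the tested polynomials that are nonzero along its path. Order the leaves with zero branches first. Each product is nonzero at its own hint vector and vanishes at those of all earlier leaves. The products are thus linearly independent. Their degrees are at most $n^{2c_0}$, so there are at most $n^{(2c_0+1)\nu}$ leaves.

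Put $\kappa=(\log n)/K$, a positive constant. Any $h$ given pairs are all arcs with probability at most $e^{-\kappa h}$. An $s$-witness of size $h$ has $h\ge(1-\sqrt\beta)s$ and at most $2\sqrt\beta h$ non-arcs. Summing over their positions shows that a fixed set is an $s$-witness with probability at most $e^{-(\kappa-\xi)s}$, where $\xi=o(1)$.

Hence the success probability, averaged over $G$, is at most $n^{(2c_0+1)\nu}e^{-(\kappa-\xi)s}$. By Markov's inequality, it exceeds $n^\nu e^{\beta s}$ times this value for a set of graphs of probability at most $n^{-\nu}e^{-\beta s}$. The sum of these bounds over $\nu\ge0$ and $s\ge n$ is $o(1)$. □

We use four elementary costs.

**(C1)** A subset of $[n]$, or a multiset of at most $n$ elements of $[n]$, costs $O(n)=o(s)$.

**(C2)** A subset of $[n]$ of size $h$ costs at most $h\log(2n)+O(1)$: guess $h$ with probability $2^{-h-1}$, and then guess the elements. A vector of length at most $n$ with $h$ nonzero entries costs $O(1+h\log n)$.

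**(C3)** For disjoint sets $B$ and $D$, a sample of rate $\theta$ contains $B$ and avoids $D$ at cost at most $|B|\log(1/\theta)+2\theta|D|$.

**(C4)** Pick $R_0$ and $C_0$ independently and uniformly among the $k$ disjoint row bases and column bases. By Markov's inequality, for some choice $\mathbf M[R_0,S]$ and $\mathbf M[S,C_0]$ have at most $4s/k$ nonzero entries each, and $\mathbf M[R_0,C_0]$ has at most $4s/k^2$. Fix the factorization
$$v_j=\mathbf M[R_0,j],\qquad u_i=\mathbf M[i,C_0]\,\mathbf M[R_0,C_0]^{-1}.$$
Every guesser begins by guessing $S,R_0,C_0$ and $\mathbf M[R_0,C_0]$, at cost $o(s)$. By (C2), it can then guess the pair $(u_j,v_j)$ at a cost $a_j$ with
$$\sum_ja_j=O(s),\qquad a_j=O\big((d_j+|N_j|)\log n\big). \tag{5}$$

### B. Sampling

**Lemma 4.** *Let $W$ be a subspace, and let $H_1,\dots,H_{L+1}$ be independent, identically distributed random subspaces. Then*
$$\Pr(W\cap H_1\cap\dots\cap H_L\not\subseteq H_{L+1})\le\frac{\dim W}{L+1}.$$

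*Proof.* The probability that the $l$-th intersection lowers the dimension is nonincreasing in $l$. These probabilities sum to at most $\dim W$. □

For $A\subseteq S$, define
$$\tau_i(A)=\dim V_{N_i}-\dim(V_{N_i}\cap V_{A\setminus N_i}).$$
This is the rank of the columns in $N_i$ modulo $V_{A\setminus N_i}$. It is at least 1 and is nonincreasing in $A$.

For $X\subseteq S$, put
$$F=\operatorname{cl}X,\qquad E_i=F\setminus\big(N_i\cup\operatorname{cl}(X\setminus N_i)\big).$$
Let $X'$ denote a sample of $X$ of rate $1-\theta$.

**Lemma 5.** *There is a set $X\subseteq S$ such that*
$$\sum_i|E_i|+\sum_i|N_i\cap X|+\sum_{j\in X}a_j=O(\beta s), \tag{6}$$
$$\#\{\text{nonzero entries outside }F\times F\}=O(\theta s), \tag{7}$$
$$\mathbb E_{X'}\sum_i\big[\tau_i(X')-\tau_i(X)+\tau_i(\operatorname{cl}X')-1\big]=O(\theta s). \tag{8}$$

*Proof.* Let $T(x)$ be the expectation of $\sum_i\tau_i$ on a sample of rate $x$, and let $Y$ have rate $\beta^2$. We have $\tau_i(Y)\le|N_i\cap Y|+|N_i\setminus\operatorname{cl}Y|$. Stability therefore gives $T(\beta^2)\le2\beta^2s$.

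For $i\in\operatorname{cl}Y$ we have $\tau_i(\operatorname{cl}Y)\le t_i+|N_i\setminus\operatorname{cl}Y|$, and always $\tau_i\le|N_i|$. Hence
$$\sum_i(\tau_i(\operatorname{cl}Y)-1)\le\Delta(Y). \tag{9}$$

Choose $x$ uniformly in $[\beta,2\beta]$, and let $X$ have rate $x$. Adding an element of $E_i$ to $X$ lowers $\tau_i$ by one, so
$$\mathbb E\sum_i|E_i|\le\mathbb E[-T'(x)]\le T(\beta)/\beta\le2\beta s.$$
The other terms of (6) have expectation $O(\beta s)$. Since $T$ is nonincreasing,
$$\mathbb E[T((1-\theta)x)-T(x)]\le\mathbb E[T(x-2\theta\beta)-T(x)]\le2\theta\,T(\beta^2).$$
Couple the samples so that $Y\subseteq X'\subseteq X$. Then (2), (9) and stability bound the expectations of (7) and of the remaining part of (8) by $\theta s$. All the quantities are nonnegative, so Markov's inequality gives one $X$ satisfying all three bounds. □

Fix this $X$, and define
$$\mathcal V=V_X,\qquad H_i=V_{X\setminus N_i},\qquad \mathcal C_i=\{c\in\mathcal V^*:c(H_i)=0\}.$$
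The space $\mathcal C_i$ contains $u_i|_{\mathcal V}$ and has dimension at most $|N_i\cap X|$. For $j\in F$, we have $v_j\notin H_i$ exactly when $j\in N_i\cup E_i$. Put $e_j=\#\{i:j\in E_i\}$.

### C. Guessing one functional

**Lemma 6.** *Suppose the guesser knows $(v_j)_{j\in X}$, a list $(z_j)_{j\in J}$ of at most $n$ vectors in $\mathcal V$, and an index $j_0\in X$. Fix $i\in S$ and $D\subseteq J$.*

*Suppose that to each $X'\subseteq X$ we assign a set $B\subseteq J$ with $|B|\le|N_i\cap X|$, and a functional $c\in\mathcal C_i$ with $c(v_{j_0})=1$ and $c(z_j)=0$ for all $j\in B\cup(J\setminus D)$. Let $\mathcal C_i^B$ be the subspace of $\mathcal C_i$ vanishing on $(z_j)_{j\in B}$, and put*
$$h=\tau_i(X')-\tau_i(X)+\dim\mathcal C_i^B-1+\#\{j\in B:z_j\notin V_{X'\cup(N_i\cap X)}\}.$$
*Then, without knowing $i$, the guesser can output one of these functionals at cost*
$$2|N_i\cap X|\log(1/\theta)+2\theta|D|+O(1+\mathbb E_{X'}[h]\log n).$$

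*Proof.* The guesser draws a sample $A\subseteq X$ of rate $1-\theta$ and a sample $Z\subseteq J$ of rate $\theta$. It forms
$$H=V_A+\operatorname{span}\{z_j:j\in Z\}.$$
It guesses a set $\Gamma\subseteq X$ containing $j_0$ and requests a value for each other element of $\Gamma$. It defines a functional on $H+V_\Gamma$ that vanishes on $H$, equals 1 at $v_{j_0}$, and takes the requested values. It assigns zero to every $v_j$, $j\in X$, outside $H+V_\Gamma$. If these assignments define an element of $\mathcal V^*$, it outputs that element.

The event $A\cap N_i=\emptyset$ costs $|N_i\cap X|\log(1/\theta)$. Conditionally on it, we may couple $A$ with $X'$ so that $A=X'\setminus N_i$. With probability at least $1/2$, we have $h\le2\mathbb Eh$. We further require that $Z$ contain $B$ and avoid $D\setminus B$, at the cost given by (C3).

Now $c$ vanishes on $H$. Let $\Gamma$ be a subset of $\{j\in X:c(v_j)\ne0\}$ that contains $j_0$ and is maximally independent modulo $H$. With this $\Gamma$ and the correct hints, the output is $c$. By (C2), it remains to prove $|\Gamma|\le h+1$.

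Let $U=V_{N_i\cap X}$ and $Q=(U+V_A)/V_A$. The natural map $Q\to\mathcal V/H_i$ is onto. Its kernel is isomorphic to $(U\cap H_i)/(U\cap V_A)$, which embeds in $(V_{N_i}\cap H_i)/(V_{N_i}\cap V_A)$. Thus
$$\dim Q\le\dim\mathcal C_i+\tau_i(X')-\tau_i(X).$$
Let $B'$ consist of those $j\in B$ with $z_j\in U+V_A$. The rank of these vectors in $Q$ is at least their rank in $\mathcal V/H_i$, which is at least $\dim\mathcal C_i-\dim\mathcal C_i^B-|B\setminus B'|$. They lie in $H$. Subtracting gives
$$|\Gamma|\le\dim\big((U+H)/H\big)\le h+1. \qquad\square$$

### D. One side determines the support

**Lemma 7.** *Let $W_j\ni v_j$, $j\in S$, be subspaces with $\sum_j\dim W_j\le\beta^2s$. A guesser that knows them can, at further cost $o(s)$, output a set differing from the off-diagonal support of $\mathbf M$ in $O(\beta s)$ pairs. The same holds for subspaces containing the $u_i$.*

*Proof.* The last statement follows by transposition, since stability and (5) are symmetric. For the first, guess $X$, $F$ and $(v_j)_{j\in X}$ at cost $o(s)$. For $j\in F$, replace $W_j$ by $W_j\cap\mathcal V$. For $j\in X$, replace it by the span of $v_j$.

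*Step 1: shrink the subspaces.* Let $I$ consist of $\lceil\beta m\rceil$ independent uniform elements of $S$. For $j\in F$, put
$$W_j'=W_j\cap\bigcap\{H_i:i\in I,\ v_j\in H_i\}.$$
Apply Lemma 4, replacing $H_i$ by $\mathcal V$ whenever $v_j\notin H_i$. The expected number of pairs $(i,j)$ with $v_j\in H_i$ and $W_j'\not\subseteq H_i$ is at most $\beta^{-1}\sum_j\dim W_j\le\beta s$.

Fix $I$ for which this number and $\sum_{i\in I}a_i$ are both $O(\beta s)$. At cost $o(s)$, guess $I$ and $(u_i)_{i\in I}$. These determine $N_i\cap X$, and hence $H_i$, for $i\in I$.

Next, for each $j\in F$, the guesser draws $\lceil\theta^{-1}\dim W_j\rceil$ independent copies of $X'$. Let $W_j''$ be the intersection of $W_j'$ with those of their spans that contain $v_j$. By Lemma 4, (6) and Markov's inequality, with probability at least $1/2$,
$$\sum_{j\in F}e_j\Pr_{X'}\big(v_j\in V_{X'},\ W_j''\not\subseteq V_{X'}\big)\le2\theta s. \tag{10}$$
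We require this event.

For each $j$, the guesser now has a list of subspaces, consisting of the $H_i$ with $i\in I$ and the spans just drawn. It does not know which of them contain $v_j$. It intersects $W_j$ with a sample of this list of rate $\theta$.

The result is $W_j''$ if the sample includes at most $\dim W_j$ specified members and avoids all members not containing $v_j$. There are at most $d_j+e_j+\theta^{-1}\dim W_j+1$ of the latter. By (C3), obtaining all the $W_j''$ costs $O(\beta^2s\log(1/\theta)+\theta s)=o(s)$.

Put $D_i=\{j\in F:W_j''\not\subseteq H_i\}$. By (6) and the choice of $I$,
$$\sum_i|D_i\setminus N_i|=O(\beta s). \tag{11}$$

*Step 2: replace the columns by generic vectors.* The guesser picks $z_j\in W_j''$ for each $j\in F$. Its coefficients in a basis of $W_j''$ are independent and uniform in a fixed set of $8^n$ field elements. We require:

$(\ast)$ For every $i$ and every $B\subseteq F$, if $(v_j)_{j\in B}$ is independent modulo $H_i$, then so is $(z_j)_{j\in B}$.

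Each condition follows from the nonvanishing of a minor of degree at most $n$ in the coefficients. That minor is a nonzero polynomial, because $v_j\in W_j''$. By the Schwartz–Zippel lemma, $(\ast)$ fails with probability at most $n^22^n/8^n$. This step uses no hints.

*Step 3: guess the rows without their labels.* Fix $i\in F$. Since $v_i\in\mathcal V\setminus H_i$, we can fix an index $j_0(i)\in N_i\cap X$.

Given $X'$, choose $B\subseteq(\operatorname{cl}X')\setminus N_i$ such that $(v_j)_{j\in B}$ is maximally independent modulo $H_i$. Then $B\subseteq E_i$ and $|B|\le\dim\mathcal C_i$. By $(\ast)$ and the identity $\mathcal V=H_i+V_{N_i\cap X}$,
$$\dim\mathcal C_i^B=\dim\mathcal C_i-|B|=\dim\frac{\mathcal V}{H_i+V_{(\operatorname{cl}X')\setminus N_i}}\le\tau_i(\operatorname{cl}X').$$

Let $j\in N_i\cap F$. The functional $u_i$ vanishes on $H_i+V_B$ but not on $v_j$. By $(\ast)$, some member of $\mathcal C_i^B$ is therefore nonzero at $z_j$. The field is infinite, so a single $c\in\mathcal C_i^B$ is nonzero at all these $z_j$. Since $z_{j_0(i)}$ is a multiple of $v_{j_0(i)}$, we may normalize $c(v_{j_0(i)})=1$. The set $P_i=\{j\in F:c(z_j)\neq0\}$ satisfies
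$$N_i\cap F\subseteq P_i\subseteq D_i. \tag{12}$$

Guess the multiset $\{j_0(i):i\in F\}$ by (C1). Run the procedure of Lemma 6 once for each member, with $J=F$. For the analysis, assign the runs to the corresponding users $i$ in advance, and take $D=D_i$.

By (8) and (10), the sum of $\mathbb Eh$ over all runs is $O(\theta s)$. The guesser thus obtains sets $P_i$ satisfying (12), without their labels, at total cost
$$O\big(\beta s\log(1/\theta)+m+\theta s\log n\big)=o(s).$$

*Step 4: restore the labels.* Each $i\in F$ belongs to $P_i$. Let $n_i$ be the number of runs whose set contains $i$. The guesser assigns one of these runs to $i$ uniformly at random. By (11) and (12), $\sum_in_i\le2s$. All assignments are correct at cost
$$\sum_i\log n_i\le\sum_i\sqrt{n_i}\le\sqrt{2sm}=o(s).$$
Output $\{(i,j):i\in F,\ j\in P_i,\ j\ne i\}$. The claim follows from (7), (11) and (12). □

If $\mathbf M$ fits $G$, this output is an $s$-witness for large $n$.

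### E. Proof of Theorem 2

We construct two guessers. We assume that $G$ satisfies Lemma 3 for both and that $\mathbf M$ fits $G$. Both begin by guessing $X$, $F$ and $(v_j)_{j\in X}$, at cost $o(s)$.

Call a nonzero $c\in\mathcal C_i$ *minimal* if its support on $X$ is minimal under inclusion among the nonzero members of $\mathcal C_i$. As in any linear code, the minimal members span $\mathcal C_i$, and each is determined up to a scalar by its support. Define
$$\lambda_i=\max_{c\in\mathcal C_i\text{ minimal}}\#\{j\in N_i\cap F:c(v_j)\ne0\},\qquad \Lambda=\sum_i\lambda_i\le s,$$
with $\lambda_i=0$ if $\mathcal C_i=0$.

*The first guesser describes the columns.* By (6) and averaging, one of the $k$ disjoint row bases $R$ satisfies
$$\sum_{i\in R}\big(\lambda_i+|E_i|+\beta^{-1/2}|N_i\cap X|\big)\le\frac{\Lambda+o(s)}k. \tag{13}$$
The functionals $u_i|_{\mathcal V}$, $i\in R$, contain a basis of $\mathcal V^*$. One at a time, exchange each member $u_i|_{\mathcal V}$ of that basis for a minimal member of $\mathcal C_i$ outside the span of the others. This gives a basis $b_1,\dots,b_{r'}$, with $r'\le r$, such that
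$$w:=\#\{(l,j):j\in F,\ b_l(v_j)\ne0\}\le\frac{\Lambda+o(s)}k. \tag{14}$$

By (13), this basis has $O(\sqrt\beta s/k)$ nonzero values on $X$, so it costs $o(s)$ to guess. For each $j\in F$, guess the set $\{l:b_l(v_j)\ne0\}$. By (C2), these sets cost $w\log n+o(s)$ in total. Let $W_j\subseteq\mathcal V$ be the common kernel of the other $b_l$.

For $j\notin F$, guess $v_j$ and let $W_j$ be its span. By (5) and (7), this costs $o(s)$.

The total dimension is at most $w+m=O(s/k)\le\beta^2s$. Lemmas 7 and 3 now give
$$s\le Kw+o(s)\le\sigma\Lambda+o(s). \tag{15}$$

*The second guesser describes the rows.* Guess the set of $i$ with $\mathcal C_i\ne0$. For each such $i$, fix a minimal $c_i$ attaining $\lambda_i$. Guess an index $j_0\in X$ in its support, at cost $\log n$, and normalize $c_i(v_{j_0})=1$. Apply Lemma 6 with
$$J=X,\quad z_j=v_j,\quad D=N_i\cap X,\quad B=\{j\in D:c_i(v_j)=0\}.$$
Minimality gives $\dim\mathcal C_i^B=1$, so $h=\tau_i(X')-\tau_i(X)$. By (6) and (8), all the $c_i$, with their labels, cost $m\log n+o(s)$.

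Let $O_i=\{j\in F:c_i(v_j)\ne0\}$, with $O_i=\emptyset$ if $\mathcal C_i=0$. Then $O_i\subseteq N_i\cup E_i$. Put $g_j=\#\{i:j\in N_i\setminus O_i\}$, so that $\sum_jg_j=s-\Lambda$. One of the $k$ disjoint column bases $C$ satisfies
$$\sum_{j\in C}\big(g_j+\beta(d_j+e_j+a_j)\big)\le\frac{s-\Lambda+O(\beta s)}k. \tag{16}$$

Guess $C$ and $(v_j)_{j\in C}$, at cost $O(n+s/(\beta k))=o(s)$. This determines each $O_i\cap C$. Then guess each $(N_i\setminus O_i)\cap C$, at total cost $\frac{s-\Lambda}k\log n+o(s)$.

The functionals vanishing on $V_{C\setminus(N_i\cup O_i)}$ form a known subspace containing $u_i$. By (16), the dimensions of these subspaces sum to at most
$$\sum_{j\in C}(d_j+e_j)=O(s/(\beta k))\le\beta^2s.$$
Lemmas 7 and 3 give
$$s\le Km+\sigma(s-\Lambda)+o(s). \tag{17}$$

*Combining the bounds.* Since $\Lambda\le s$, inequality (15) is impossible for large $n$ if $\sigma<1$. Suppose $1\le\sigma<2$. Adding (15) and (17) gives
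$$s\le(1+o(1))\frac{Km}{2-\sigma}.$$
Substituting this in (17) gives
$$\sigma\Lambda\le Km+(\sigma-1)s+o(s)\le(1+o(1))\frac{Km}{2-\sigma}.$$
By (14), $w\le(1+o(1))m/(2-\sigma)$. By (7), $|F|\ge m-O(\theta s)=(1-o(1))m$.

Every $j\in F$ has at least one nonzero coordinate $b_l(v_j)$. Therefore at least
$$2|F|-w\ge\left(\frac{3-2\sigma}{2-\sigma}-o(1)\right)m$$
columns have exactly one. These columns lie in at most $r'\le r$ classes of proportional columns. □

### F. Proof of Theorem 1

First we bound the rank of every fitting matrix. Fix $\sigma'\in(0,1)$ and $\delta>0$. Suppose some fitting matrix has $m-\lfloor K/\sigma'\rfloor r\ge2\delta n$. Lemma 2, with parameter $\sigma'$, then yields a stable fitting matrix on at least $\delta n$ users. Theorem 2 excludes this w.h.p. Taking $\sigma'$ close to 1 and $\delta$ small shows that, for every fixed $\varepsilon'>0$, w.h.p. every fitting matrix satisfies
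$$Kr\ge m-\varepsilon'n. \tag{18}$$
The case $m=n$ is the last assertion of the theorem.

Now run Algorithm 1 on a completion of rank at most $\rho n/K$. By Lemma 2, with probability $1-o(1)$ the final matrix is stable and
$$m-kr\ge(1-\rho/\sigma-o(1))n.$$
Together with (18), this gives
$$\frac mn\ge\frac{\sigma-\rho}{\sigma-1}-O(\varepsilon')-o(1). \tag{19}$$

Put $\gamma=(3-2\sigma)/(2-\sigma)$. By Theorem 2, the $r\le m/k$ retained cliques cover at least $(\gamma-o(1))m$ users. The largest has at least $(\gamma-o(1))k$ users, which proves (4).

By Lemma 1, the whole partition has at most
$$r+\frac{2(n-\gamma m)+o(n)}K\le\left(2-(2\gamma-\sigma)\frac mn+o(1)\right)\frac nK$$
cliques. Here $2\gamma-\sigma=(\sigma^2-6\sigma+6)/(2-\sigma)>0$. Substituting (19), with $\varepsilon'$ small enough, proves (3). □
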